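\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Tay}{\mathcal{T}}
\newcommand{\tp}{^{\mathrm T}}

\begin{document}

\title{Exact Limits of Assigned Performance under Per-Axis Saturation: Tube Width at Order Two, Overshoot at Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A disturbance that exceeds the actuator limit can force any controller out of its assigned performance tube. This paper determines how much of that loss is unavoidable. A causal controller is compared with the narrowest tube that could have been held with advance knowledge of the disturbance, using a fraction $1-\eta$ of the input authority. For a double integrator with per-axis saturation and zero initial error, the optimal ratio of the two widths is exactly $4/\eta-2$. An explicit barrier filter approaches this ratio arbitrarily closely without any bound on the disturbance. It holds the assigned tube whenever the ratio permits, and it regains that tube in finite time after a transient. For integrator chains of any order with the input bounded in any norm, we also find the optimal overshoot ratio in a given direction, among controllers with a finite width ratio. It is the value of a Landau--Kolmogorov extremal problem. In the limit of narrow tubes, the constant $4/\eta-2$ remains exact for the nonlinear attitude model with known inertia, bounded disturbances, and errors measured along the torque axes.
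\end{abstract}

\section{Introduction}
Pointing requirements for a spacecraft usually specify when the attitude error must settle, how small it must remain, and how far it may cross to the wrong side of the target. They have to be met with bounded torque, while an impact or an aggressive reference may briefly demand much more torque than is available. A designer therefore needs to know what performance can still be promised, and whether another controller could promise more.

Prescribed Performance Control (PPC) \cite{ppc} and funnel control \cite{survey} confine the error to an envelope chosen in advance. Lei \cite{lei} observed that these methods give no explicit relation between that envelope and the performance that can really be reached. The Precisely-Assigned Performance (PAP) scheme of \cite{lei} uses instead a thin tube around a Reference Performance Function (RPF), enforced through Control Barrier Functions (CBFs) \cite{ames}. Its simulations include a disturbance pulse ten times larger than the torque limit. Its analysis does not include saturation, so the relation between assigned and reachable performance remains open there.

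Saturation has mainly been treated in two ways. One is to give conditions under which a fixed envelope or recovery deadline can be kept \cite{liberzon,gadginmath,dong}. In particular, \cite{dong} computes the least input that keeps a scalar plant within given limits under uncertainty of known amplitude. The other is to relax the envelope during saturation and restore it afterwards \cite{yong,berger,trakas,ni}. To our knowledge, none of these works compares the resulting envelope with the narrowest one that the actual disturbance allows. Such a comparison meets two difficulties:
\begin{enumerate}
\item \textit{Unknown Scale:} The narrowest possible tube depends on the future. The controller must be prepared for all widths at once.
\item \textit{Opposing Barriers:} Each width gives an upper and a lower barrier. A saturated input cannot serve two barriers that demand full torque in opposite directions.
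\end{enumerate}

The closest sharp results concern estimation. Seeber and Haimovich \cite{sh1,sh2} found the best accuracy of differentiators that are exact without noise and do not know the noise level. Their idea of hiding a second trajectory behind a noise-free signal starts our lower bound, and secant estimates like theirs enter our filter. Their problem has no actuator, so the second difficulty does not arise. For closed loops, homogeneous sliding-mode theory gives an error proportional to the noise level \cite{levant}, without identifying the best constant. Braking-distance barriers are standard \cite{breeden}. Comparison with a clairvoyant but slightly weaker opponent comes from online algorithms \cite{sleator,speed}, and competitive control with quadratic costs is studied in \cite{goel}.

\textit{Motivation and Contribution Statement:} We measure the difficulty of each disturbance by the narrowest envelope attainable in hindsight with a fraction $1-\eta$ of the input authority. We then find the best multiple of that envelope which a causal controller can guarantee. The error is assumed to start at zero, as it does when the RPF is initialized on the state. The contributions are as follows:
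\begin{enumerate}
\item For double integrators with per-axis saturation, the optimal tube factor is $4/\eta-2$ (Theorems \ref{thm:low} and \ref{thm:tube}). The main step shows that above this value two opposing barriers are never active together, even when they belong to different widths.
\item For $n$ integrators and an input bounded in any norm, the optimal overshoot factor in a given direction, among controllers with a finite tube factor, is the number $\Gamma_n(\eta)$ in \eqref{gamma} (Theorems \ref{thm:low} and \ref{thm:over}). It does not depend on the norm or the direction.
\item Both constants remain exact, as the tube becomes narrow, for a class of nonlinear plants with bounded disturbances and per-axis saturation. This class contains the rigid spacecraft (Theorem \ref{thm:nl}).
\end{enumerate}
Here ``optimal'' means the infimum over controllers. Outside the case in item 1, we show only that the optimal two-sided tube factor is finite and at least $\Gamma_n(\eta)$.

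\textit{Notations:} The order $n\ge1$ and the reserve $\eta\in(0,1)$ are fixed. A bound on $f^{(n)}$ means that $f^{(n-1)}$ is locally Lipschitz and the bound holds almost everywhere. We write
\[
\Tay_tf(\tau)=\sum_{k=0}^{n-1}f^{(k)}(t)\frac{\tau^k}{k!},\qquad \nabla_hf(t)=f(t)-f(t-h),\qquad z_+=\max\{z,0\}.
\]
The smooth function $\chi:[0,\infty)\to[0,1]$ equals $1$ near $0$ and vanishes on $[1,\infty)$.

\section{Preliminaries}
We use the classical Landau--Kolmogorov inequality on a half-line; see \cite{sc}.

\begin{lemma}\label{lem:lk}
There are finite constants $C_{n,k}$ such that $|\sigma|\le A$ and $|\sigma^{(n)}|\le B$ on $(-\infty,0]$ imply $|\sigma^{(k)}(0)|\le C_{n,k}A^{1-k/n}B^{k/n}$ for $0\le k<n$.
\end{lemma}

The constant that governs all our results is
\begin{equation}\label{gamma}
\Gamma_n(\eta)=1+\sup\Big\{\Tay_0\sigma(\tau)-\eta\frac{\tau^n}{n!}\;:\;\tau\ge0,\ \ |\sigma|\le1\text{ and }|\sigma^{(n)}|\le2(1-\eta)\text{ on }(-\infty,0]\Big\}.
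\end{equation}

\begin{lemma}\label{lem:gamma}
$\Gamma_n$ is finite, continuous and at least $2$ on $(0,1)$, and $\Gamma_2(\eta)=4/\eta-2$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:lk} gives finiteness, and $\sigma=1$, $\tau=0$ gives $\Gamma_n\ge2$. Rescaling time turns the derivative bound into $|\sigma^{(n)}|\le1$ and the coefficient $\eta$ into $\eta/(2-2\eta)$. The supremum is a finite convex function of this positive coefficient, hence continuous.

For $n=2$, Taylor's formula gives $\dot\sigma(0)\le2/T+(1-\eta)T$ for all $T>0$. Hence $\dot\sigma(0)\le\sqrt{8(1-\eta)}$. The function $\sigma(t)=-1+(1-\eta)\big(t+\sqrt{2/(1-\eta)}\big)_+^2$ attains this bound and has $\sigma(0)=1$. Maximizing over $\tau$ gives $\Gamma_2=2+4(1-\eta)/\eta$.
\end{proof}

\begin{remark}
One spline is extremal in Lemma \ref{lem:lk} for all $k$ at once \cite{sc}. With the sharp constants, \eqref{gamma} therefore reads
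\[
\Gamma_n(\eta)=2+\max_{\tau\ge0}\Big[\sum_{k=1}^{n-1}C_{n,k}(2-2\eta)^{k/n}\frac{\tau^k}{k!}-\eta\frac{\tau^n}{n!}\Big].
\]
For example, the constants of \cite{matorin} give $\Gamma_3=2+\max_{z\ge0}[9z+12z^2-2\eta z^3/(1-\eta)]$. The proofs below use only \eqref{gamma}.
\end{remark}

The next lemma shows that \eqref{gamma} is stable when the bound on $\sigma$ grows slowly into the past.

\begin{lemma}\label{lem:rob}
For every $K>\Gamma_n(\eta)-1$ there is $\delta\in(0,\eta/2)$ with the following property. If $E,\tau\ge0$, $|\sigma^{(n)}|\le2(1-\eta)$ on $(-\infty,0]$, and $|\sigma(-\zeta)|\le(E+\delta(\tau+\zeta))^n$ for all $\zeta\ge0$, then
\[
\Tay_0\sigma(\tau)-(\eta-2\delta)\tau^n/n!\le KE^n .
\]
\end{lemma}
\begin{proof}
Suppose there are counterexamples $(\sigma_j,E_j,\tau_j)$ with $\delta_j\to0$. Then $E_j+\tau_j>0$, since otherwise both sides vanish. The scaling $\sigma\mapsto\ell^{-n}\sigma(\ell\,\cdot)$ lets us assume $E_j+\tau_j=1$. The $\sigma_j$ are locally uniformly bounded and have bounded $n$-th derivatives, so a subsequence converges in $C^{n-1}$ on compact subsets of $(-\infty,0]$. The limit $(\sigma,E,\tau)$ satisfies
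\[
|\sigma|\le E,\qquad|\sigma^{(n)}|\le2(1-\eta),\qquad\Tay_0\sigma(\tau)-\eta\tau^n/n!\ge KE^n.
\]
If $E=0$, then $\sigma=0$ and $\tau=1$, which is impossible. If $E>0$, rescaling to $E=1$ contradicts $K>\Gamma_n-1$.
\end{proof}

\section{Problem Formulation}
\subsection{System Modeling}
As in \cite{lei}, the attitude error obeys
\[
\dot q_{ev}=F_e\omega_e,\qquad J\dot\omega_e=\Omega_e+u+d,\qquad F_e=\tfrac12(q_{e0}I_3+q_{ev}^\times).
\]
Here $(q_{ev},q_{e0})$ is the unit error quaternion and $\omega_e$ is the rate error. The coupling term $\Omega_e$ is a smooth function of these, of the desired rate $\omega_d$, and of $\dot\omega_d$. The unit of torque is chosen so that $|u_i|\le1$.

\begin{assumption}\label{ass}
The inertia $J$ is known and positive definite. The signals $\omega_d,\dot\omega_d$ and the first two derivatives of the RPF $\rho$ are bounded, and $\sup_t\rho\tp\rho<1$. Initially $q_{e0}>0$, $\rho=q_{ev}$ and $\dot\rho=\dot q_{ev}$.
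\end{assumption}

Where $q_{e0}>0$, the matrix $F_e$ is an invertible smooth function of $q_{ev}$. We express the tracking error along the torque axes:
\[
x=JF_e(\rho)^{-1}(q_{ev}-\rho).
\]
For diagonal $J$ this is $x_i=2J_{ii}q_{evi}$ once the RPF has reached zero. Now $\ddot q_{ev}$ equals $F_eJ^{-1}(u+d)$ plus a smooth function of $(q_{ev},\dot q_{ev},\omega_d,\dot\omega_d)$. So the coefficient of $u+d$ in $\ddot x$ is the identity at $x=0$, and we obtain the case $n=2$ of
\begin{equation}\label{nl}
x^{(n)}=u+d+\varphi(t)+R(t,X,u,d),\qquad X=(x,\dots,x^{(n-1)}),\qquad X(0)=0 .
\end{equation}
In \eqref{nl}, $\varphi$ is bounded, and $R$ is measurable in $t$, continuous in its other arguments, and zero at $X=0$. On a fixed ball $\|X\|\le\delta_0$, $R$ is Lipschitz in $X$ with a constant $L$ that is uniform over $t$, $\|u\|\le1$ and $\|d\|\le D$. The constant $L$ may depend on $D$. Only these properties of \eqref{nl} will be used.

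We first solve the problem for the principal part of \eqref{nl},
\begin{equation}\label{chain}
s^{(n)}=u+d,\qquad s\in\mathbb R^m,\qquad\|u\|\le1,
\end{equation}
with zero initial state and all signals extended by zero to $t<0$. The norm is arbitrary, and per-axis saturation is the case of the maximum norm. The disturbance is any locally bounded measurable function. A controller is \emph{causal} if $u$ on $[0,t]$ depends only on $d$ on $[0,t]$. This includes state feedback with a perfect disturbance observer.

\subsection{Envelopes Attainable in Hindsight}
A \emph{comparison input} is a measurable $v$ with $\|v\|\le1-\eta$, chosen with knowledge of all of $d$. Its response is denoted by $s_v$. For $c\ge0$, a \emph{$c$-envelope} is a function $\psi\ge0$ such that $\psi(t)^{1/n}+ct$ is nondecreasing. It may widen abruptly but shrinks at a limited rate. It is \emph{attainable} on $[0,t]$ if $\|s_v\|\le\psi$ there for some comparison input. The infimum of $\psi(t)$ over these envelopes is the \emph{hindsight width}
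\begin{equation}\label{W}
W_c(t)=\inf\big\{e^n:\ e\ge0\text{ and some }v\text{ has }\|s_v(t')\|\le(e+c(t-t'))^n\text{ for all }t'\le t\big\}.
\end{equation}
Thus $W_0(t)$ is the radius of the narrowest constant tube up to time $t$, and $W_c\le W_0$. As long as $\|d\|\le1-\eta$, the choice $v=-d$ gives $W_c=0$.

\subsection{Control Objective}
Let $\Delta_e>0$ be the assigned tube radius. Let $p$ have dual norm one, and choose $a$ with $\|a\|=p\tp a=1$. By overshoot we mean an excursion to the side $p\tp s<0$ of the reference. We seek causal controllers that ensure, for every $d$ and every $t$,
\begin{align}
\|s(t)\|&\le\max\{\Delta_e,\,C_TW_c(t)\},\label{tube}\\
p\tp s(t)&\ge-\max\{\Delta_e,\,C_OW_c(t)\},\label{over}
\end{align}
with the smallest \emph{tube factor} $C_T$ or \emph{overshoot factor} $C_O$. Note that \eqref{tube} implies \eqref{over} with $C_O=C_T$.

A controller satisfying \eqref{tube} follows all attainable $c$-envelopes at once, up to the factor $C_T$ and the floor $\Delta_e$. If $c>0$, it also recovers in finite time. Indeed, suppose that some $v$ keeps $\|s_v\|\le A$ always and $\|s_v\|\le\Delta_e/C_T$ after $t_0$. Then \eqref{W} and \eqref{tube} give $\|s(t)\|\le\Delta_e$ for $t\ge t_0+A^{1/n}/c$.

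\section{Control Schemes}
\subsection{Main Structure and Logic}
The difference $s-s_v$ has $n$-th derivative $u-v$, so it is not directly affected by the disturbance. The controller can therefore pursue each comparison trajectory with spare authority $\eta$. It does not know which trajectory to pursue, and must stay close to all of them, each within a distance proportional to its own error. Both schemes below do this using only the past of $s$ and $u$.

\subsection{Tube Filter for Order Two}\label{sec:filter}
Let $n=2$ and consider one axis, so that $s$ is scalar. Given $C>4/\eta-2$, put $K=C-1$. Choose $c>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{par}
K-1-\theta>\frac{\beta^2}{2\eta},\qquad\beta=\sqrt{8(1-\eta+2c^2)}+\sqrt2\,(2c+2Kc+\theta).
\end{equation}
This is possible because $K>1+4(1-\eta)/\eta$. Set $e_{\min}=\sqrt{\Delta_e/C}$ and $h=\theta\eta e_{\min}/(9\sqrt K)$.

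For $T>0$, $e\ge e_{\min}$ and a side $\kappa\in\{+1,-1\}$, define
\begin{align*}
G(t,T)&=\frac{s(t)-s(t-T)}{T}+\frac1T\int_0^T(T-\zeta)\,u(t-\zeta)\,d\zeta,\\
\nu(e,T)&=\frac{e^2+(e+cT)^2}{T}+\frac{(1-\eta)T}{2},\\
g_\kappa(t,e)&=\inf_{T>0}\big[\kappa G(t,T)+\nu(e,T)\big]+(2Kc+\theta)e,\\
H_\kappa(t,e)&=(K-1-\theta)e^2-\kappa s(t)-\frac{g_\kappa(t,e)^2}{2\eta}.
\end{align*}
The quantity $g_\kappa$ bounds the outward speed relative to every comparison trajectory of width $e^2$, and $H_\kappa$ is the associated braking barrier. Side $\kappa$ is \emph{critical} at time $t$ if
\begin{equation}\label{crit}
g_\kappa(t,e)\ge0\quad\text{and}\quad H_\kappa(t,e)\le0\qquad\text{for some }e\ge e_{\min}.
\end{equation}
At each instant $t_k=kh$ the filter tests both sides. If side $\kappa$ is critical, it applies $u=-\kappa$ on $[t_k,t_{k+1})$. If neither is critical, it passes any nominal input with $|u|\le1$, for example a saturated PAP law. We prove below that the two sides are never critical together.

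\subsection{Overshoot Controller for Every Order}\label{sec:over}
Let $y$ and $y_v$ be the $n$-fold integrals of $u$ and $v$, and put $r=y-s$. Then $r^{(n)}=-d$ and $s_v=y_v-r$, so $W_c(t)$ is determined by past data. The controller has parameters $N\ge1$, $\Lambda>1$ and $\varepsilon,\lambda_0>0$, which are fixed in Section \ref{sec:proofover}. Set
\[
c=\frac{\varepsilon^2}{2N},\qquad\lambda(t)=\max\{\lambda_0,\ \varepsilon^{-2}W_c(t)^{1/n}\}.
\]
Time is divided into epochs. An epoch starting at $t_0$ has scale $S=\lambda(t_0)$. Let $P$ be the polynomial of degree less than $n$ that interpolates $\tau\mapsto r(t_0+\tau)$ at $\tau=-j\varepsilon S$, $0\le j<n$. Put $Q=\Tay_{t_0}y-P$. There are two kinds of epoch:
\begin{enumerate}
\item A \emph{push} has nominal length $S$ and applies $u=a$.
\item A \emph{cruise} has nominal length $NS$ and applies
\begin{equation}\label{cruise}
u(t)=\frac{\nabla^n_{\varepsilon S}\,r(t)}{(\varepsilon S)^n}+b^{(n)}(t-t_0),\qquad
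b(\tau)=\chi\Big(\frac{\tau}{NS}\Big)Q(\tau)+\Big(1-\chi\Big(\frac{\tau}{NS}\Big)\Big)S^na .
\end{equation}
\end{enumerate}
An epoch is \emph{cut off} as soon as $\lambda$ reaches $\Lambda S$, and it is then followed by a push. An epoch that ends without being cut off is \emph{completed}, and it is followed by a cruise. The first epoch is a push.

Thus the controller moves to the permitted side at full input when it sees evidence of a larger scale. It then settles gently at an offset proportional to that scale.

\section{Performance Analysis}
\subsection{A Limit for All Causal Controllers}
\begin{theorem}\label{thm:low}
Consider \eqref{chain} with any $n$ and any norm. Let $0<C<\Gamma_n(\eta)$ and $\Delta_e>0$. For every sufficiently large $M$ there are a bounded disturbance $d$ and times $t_1<t_2$ such that:
\begin{enumerate}
\item $\|d\|\le1-\eta$ on $[0,t_1]$;
\item some comparison input keeps $\|s_v\|\le M$ for all time;
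\item every input with $\|u\|\le1$ that keeps $\|s\|\le\Delta_e$ on $[0,t_1]$ gives $p\tp s(t_2)<-CM$.
\end{enumerate}
Consequently, a causal controller that holds the assigned tube against all disturbances bounded by $1-\eta$ overshoots by more than $CM$ under $d$. In particular, \eqref{tube} and \eqref{over} can hold together only if $C_O\ge\Gamma_n(\eta)$ and $C_T\ge\Gamma_n(\eta)$.
\end{theorem}
\begin{proof}
The scaling $s\mapsto Ms(\cdot/M^{1/n})$ preserves all bounds on $u$, $v$ and $d$. We may therefore take $M=1$ and let $\Delta_e\to0$.

By \eqref{gamma}, choose an admissible $\sigma$ and $\tau>0$ with $\Tay_0\sigma(\tau)-\eta\tau^n/n!>C-1$. Replace $\sigma(t)$ by $(1-\mu)\chi(-t/t_1)\sigma(t)$. For small $\mu>0$ the strict inequality persists. The lower derivatives of $\sigma$ are bounded by Lemma \ref{lem:lk}, so for large $t_1$ the bound on $\sigma^{(n)}$ also persists. After a shift of time, $\sigma=0$ for $t\le0$, and
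\begin{equation}\label{sig}
|\sigma|<1,\quad|\sigma^{(n)}|\le2(1-\eta)\quad\text{on }[0,t_1],\qquad\Tay_{t_1}\sigma(\tau)-\eta\tau^n/n!>C-1 .
\end{equation}
Put $t_2=t_1+\tau$. Continue $\sigma$ past $t_1$ with bounded $n$-th derivative, $|\sigma|\le1$ and $\sigma(t_2)=-1$. To do so, cut off its Taylor polynomial on a short interval and add a smooth bump at $t_2$. Define
\[
v=\tfrac12\sigma^{(n)}a\ \text{ on }[0,t_1],\qquad v=(1-\eta)a\ \text{ afterwards},\qquad d=\sigma^{(n)}a-v .
\]
Then $s_v=\sigma a$, and $d=v$ on $[0,t_1]$. This gives items 1 and 2.

Let $u$ be as in item 3. Up to time $t_1$ we have $|p\tp s|\le\Delta_e$ and $|p\tp s^{(n)}|\le2$. By Lemma \ref{lem:lk}, the derivatives of $p\tp s$ of order less than $n$ at $t_1$ tend to zero with $\Delta_e$, uniformly in $u$. The function $f=\sigma-p\tp s$ satisfies $f^{(n)}=1-\eta-p\tp u\ge-\eta$ after $t_1$. Hence \eqref{sig} gives $f(t_2)>C-1$ for small $\Delta_e$, and $p\tp s(t_2)=-1-f(t_2)<-C$.

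Up to $t_1$, a causal controller acts under $d$ as it would if $d$ vanished after $t_1$. If it holds the tube against all disturbances bounded by $1-\eta$, item 3 therefore applies to it. Finally, \eqref{tube} implies this property, and $W_c(t_2)\le M$. So \eqref{over} fails for $C_O\le C$ when $M$ is large. The claim on $C_T$ follows because \eqref{tube} implies \eqref{over} with $C_O=C_T$.
\end{proof}

\subsection{Optimality of the Tube Filter}
\begin{theorem}\label{thm:tube}
Consider \eqref{chain} with $n=2$ and the maximum norm. Let $C>4/\eta-2$ and $\Delta_e>0$. The filter of Section \ref{sec:filter}, applied to each axis, is well defined. For every disturbance and every nominal input it ensures \eqref{tube} with $C_T=C$. Hence the optimal tube factor is exactly $4/\eta-2$.
\end{theorem}
\begin{proof}
It suffices to treat one axis.

\textit{1) The two sides never conflict.} Suppose that \eqref{crit} holds at the same time for $(+1,e_1)$ and for $(-1,e_2)$. Let $g_1,g_2\ge0$ and $H_1,H_2\le0$ be the corresponding values, and put $E=e_1^2+e_2^2$. Use the same $T$ in both infima. The data term $G$ cancels, and
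\[
g_1+g_2\le\frac{2E}{T}+(1-\eta+2c^2)T+(2c+2Kc+\theta)(e_1+e_2).
\]
Minimizing over $T$ and using $e_1+e_2\le\sqrt{2E}$ gives $g_1+g_2\le\beta\sqrt E$. Since $g_1$ and $g_2$ are nonnegative, $g_1^2+g_2^2\le\beta^2E$. The term $s(t)$ cancels in $H_1+H_2$, so \eqref{par} yields
\[
H_1+H_2\ge\Big(K-1-\theta-\frac{\beta^2}{2\eta}\Big)E>0 .
\]
This is a contradiction.

\textit{2) Barriers for one comparison input.} Fix $t_*$, a comparison input $v$ and $e_*\ge e_{\min}$ such that $|s_v(t)|\le e(t)^2$ for $t\le t_*$, where $e(t)=e_*+c(t_*-t)$. Put $f=s-s_v$, so that $\ddot f=u-v$. Taylor's formula gives
\[
\dot f(t)=\frac{f(t)-f(t-T)}{T}+\frac1T\int_0^T(T-\zeta)\ddot f(t-\zeta)\,d\zeta ,
\]
and therefore $|\dot f(t)-G(t,T)|\le\nu(e(t),T)$ for all $T>0$. Define
\[
Y_\kappa=\kappa f-Ke(t)^2,\qquad B_\kappa=Y_\kappa+\frac{(\dot Y_\kappa)_+^2}{2\eta}.
\]
Then
\begin{equation}\label{Y}
\dot Y_\kappa\le g_\kappa(t,e(t))-\theta e(t),\qquad
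\ddot Y_\kappa\le\kappa(u-v)\le2,\qquad
\dot B_\kappa=\dot Y_\kappa+\frac{(\dot Y_\kappa)_+\ddot Y_\kappa}{\eta}.
\end{equation}
At time zero, $B_\kappa=(2K^2c^2/\eta-K)e(0)^2$. This is negative, because \eqref{par} implies $K>4K^2c^2/\eta$.

\textit{3) Invariance.} Suppose that $B_{+1}$ and $B_{-1}$ are nonpositive at $t_k<t_*$. Write $e=e(t_k)$ and fix a side $\kappa$. We show that $B_\kappa\le0$ up to $\min\{t_{k+1},t_*\}$. Note that $2h\le\theta e$. At least one of the following cases occurs.
\begin{itemize}
\item Side $\kappa$ is critical. Then $u=-\kappa$, so $\ddot Y_\kappa\le-\eta$ and $\dot B_\kappa\le0$.
\item $g_\kappa(t_k,e)<0$. Then $\dot Y_\kappa(t_k)\le-2h$ by \eqref{Y}. So $\dot Y_\kappa\le0$ during the period, and $B_\kappa=Y_\kappa$ does not increase.
\item $g_\kappa(t_k,e)\ge0$ and $H_\kappa(t_k,e)>0$. Since $\kappa f\le\kappa s+e^2$ at $t_k$, we have
\[
B_\kappa(t_k)\le-H_\kappa(t_k,e)-\theta e^2<-\theta e^2.
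\]
From $B_{-\kappa}(t_k)\le0$ we get $Y_\kappa(t_k)\ge-2Ke^2$, and hence $\dot Y_\kappa(t_k)\le2\sqrt K e$. During the period $\dot Y_\kappa\le3\sqrt Ke$, so $\dot B_\kappa\le9\sqrt Ke/\eta$. By the choice of $h$, $B_\kappa$ increases by at most $\theta e^2$.
\end{itemize}
By induction, both barriers are nonpositive at $t_*$. Thus $|f(t_*)|\le Ke_*^2$ and $|s(t_*)|\le Ce_*^2$. Taking the infimum over $v$ and $e_*\ge e_{\min}$ gives \eqref{tube}. Optimality follows from Theorem \ref{thm:low} and Lemma \ref{lem:gamma}.
\end{proof}

\begin{remark}
The same proofs give the best noise gain of robust control. Suppose that $|d|\le1-\eta$ and that the filter receives $s$ plus noise of unknown amplitude $\bar\nu$. Take $v=-d$, so that the double integral $f$ of $u-v$ is the true error. Steps 2 and 3 use only that the measurement lies within $e(t)^2$ of $f$. Hence $|s|\le K\max\{e_{\min}^2,\bar\nu\}$.

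Conversely, in the proof of Theorem \ref{thm:low}, the disturbance $-v$ with noise $\sigma a$ produces the same measurements as $d$ without noise. Its true error at $t_2$ exceeds $C-1$ times the noise bound. So the optimal noise gain is $4/\eta-3$. This is a closed-loop counterpart of the differentiator bound in \cite{sh1}.
\end{remark}

\subsection{Optimality of the Overshoot Controller}\label{sec:proofover}
\begin{theorem}\label{thm:over}
Consider \eqref{chain} with any $n$, any norm and any $p$ of dual norm one. For every $C>\Gamma_n(\eta)$ there are $c>0$ and $C_T<\infty$ with the following property. For every $\Delta_e>0$, the controller of Section \ref{sec:over} with suitable parameters satisfies $\|u\|\le1$, the tube bound \eqref{tube}, and
\begin{equation}\label{strong}
p\tp s(t)\ge-C\,W_c(t)\qquad\text{for every $d$ and $t$}.
\end{equation}
Hence the optimal overshoot factor among controllers with a finite tube factor is exactly $\Gamma_n(\eta)$.
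\end{theorem}

There is no floor $\Delta_e$ in \eqref{strong}. As long as $\|d\|\le1-\eta$, the overshoot is zero.

\begin{proof}
\textit{1) Parameters.} Put $K=C-1$, take $\delta$ from Lemma \ref{lem:rob}, and let $\alpha=\eta/(6\,n!)$. Write
\[
|Q|_S=\max_{k<n}\|Q^{(k)}(0)\|/S^{n-k}.
\]
Suppose that $S=1$ and $|Q|_1\le2^{n+2}$. Since $Q$ has degree less than $n$, Leibniz's rule gives a constant $A_1$, depending only on $n$ and $\chi$, such that
\begin{equation}\label{b}
\|b^{(k)}\|\le A_1N^{n-1-k}\quad\text{on }[0,\infty),\qquad0\le k\le n .
\end{equation}
Choose $N\ge\max\{1,A_1/\delta\}$, and set $A_2=A_1N^{n-1}+4$ and $\Lambda=A_2/\alpha$. The parameter $\varepsilon$ is then taken sufficiently small. Constants in $O(\cdot)$ depend on the preceding choices, but not on $\varepsilon$, $\lambda_0$, the disturbance or the epoch.

\textit{2) Epochs.} By \eqref{W},
\[
W_c(t)^{1/n}+ct=\inf_v\sup_{t'\le t}\big(\|s_v(t')\|^{1/n}+ct'\big).
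\]
This function is nondecreasing. It is continuous because the $s_v$ are equicontinuous on compact intervals. So $\lambda$ is continuous and decreases at rate at most $1/(2N)$, and $S/2\le\lambda\le\Lambda S$ throughout an epoch. Each epoch either lasts at least $\lambda_0$ or multiplies $\lambda$ by $\Lambda$. Since $\lambda$ is locally bounded, epochs do not accumulate.

\textit{3) A reference trajectory for each epoch.} Consider an epoch, and rescale so that it is $[0,t_1]$ and $S=1$. Since $W_c(t_1)^{1/n}\le\varepsilon^2\Lambda$, there is a comparison input $v_0$ whose response $s_0=y_0-r$ satisfies
\begin{equation}\label{ref}
\|s_0(t)\|^{1/n}\le2\varepsilon^2\Lambda+c(t_1-t)\qquad\text{for all }t\le t_1 .
\end{equation}
On $[-1,t_1]$ the right side is at most $e_0:=3\varepsilon^2\Lambda$. Put $z=y-y_0$. Let $S^+\in[1/2,\Lambda]$ and $Q^+$ belong to the next epoch.

For small $\varepsilon$, the interpolation nodes of both epochs lie in $[-1,t_1]$. At these nodes, $r$ differs by $O(\varepsilon^n)$ from the Taylor polynomial of $y_0$ at the start of the respective epoch. The node spacing is at least $\varepsilon/2$. Hence, coefficient by coefficient,
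\begin{equation}\label{est}
Q=\Tay_0z+O(\varepsilon),\qquad Q^+=\Tay_{t_1}z+O(\varepsilon).
\end{equation}

\textit{4) Invariants.} We claim that, at the start of each epoch,
\begin{equation}\label{inv}
\begin{aligned}
&\text{for a push:}&&|Q|_S\le\alpha;\\
&\text{for a cruise:}&&|Q|_S\le2^{n+2}\quad\text{and}\quad p\tp Q\ge\alpha(S/\Lambda)^n\text{ on }[0,NS].
\end{aligned}
\end{equation}
The first epoch has $Q=0$. Assume \eqref{inv} for the current epoch, rescaled as in Step 3.

In a push, $\|z^{(n)}\|\le2$ and $p\tp z^{(n)}\ge\eta$. By \eqref{est}, the initial values contribute at most $3\alpha$ to each $\|z^{(k)}\|$ on $[0,1]$. So $\|z^{(k)}\|\le3$ for $k<n$ throughout the push. If the push is completed, then
\[
p\tp z^{(k)}(1)\ge\frac{\eta}{(n-k)!}-3\alpha\ge3\alpha,\qquad k<n .
\]
By \eqref{est}, the derivatives of $Q^+$ of order less than $n$ at zero have norm at most $4$, and those of $p\tp Q^+$ are at least $\alpha$. In particular $p\tp Q^+\ge\alpha$ on $[0,\infty)$. This gives \eqref{inv} for the following cruise.

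In a cruise, \eqref{ref} gives
\[
\varepsilon^{-n}\nabla_\varepsilon^nr=\bar v+O(\varepsilon^n),\qquad
\bar v(t)=\int_{[0,1]^n}v_0\big(t-\varepsilon(\xi_1+\dots+\xi_n)\big)\,d\xi .
\]
We have $\|\bar v\|\le1-\eta$, and $\|b^{(n)}\|\le\delta<\eta/2$ by \eqref{b}. So the input \eqref{cruise} satisfies $\|u\|\le1$. Moreover, $\|\int_0^t(\bar v-v_0)\|\le2n\varepsilon$. Integrating $(z-b)^{(n)}=\bar v-v_0+O(\varepsilon^n)$ and using \eqref{est}, we find
\begin{equation}\label{track}
z^{(k)}=b^{(k)}+O(\varepsilon)\quad\text{on }[0,t_1],\qquad k<n .
\end{equation}
If the cruise is completed, then $Q^+=a+O(\varepsilon)$. Hence $p\tp Q^+\ge1/2\ge\alpha$ on $[0,N\Lambda]$, and \eqref{inv} holds for the next cruise.

In both kinds of epoch, $\|z^{(k)}\|\le A_2-1$ for $k<n$. If the epoch is cut off, then $S^+=\Lambda$ and $|Q^+|_{S^+}\le A_2/\Lambda=\alpha$. This proves \eqref{inv}.

\textit{5) Tube bound.} Since $s=z+s_0$, we have $\|s(t)\|\le A_2S^n\le A_2(2\lambda(t))^n$ in the original units. This is \eqref{tube} with $C_T=2^nA_2\varepsilon^{-2n}$, once $\lambda_0$ is chosen so that $A_2(2\lambda_0)^n=\Delta_e$.

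\textit{6) Overshoot bound.} In a rescaled cruise, \eqref{inv} gives $p\tp b\ge\alpha\Lambda^{-n}$ on all of $[0,\infty)$. Since $\|b^{(n)}\|\le\delta$,
\[
p\tp\Tay_tb(\tau)\ge p\tp b(t+\tau)-\delta\tau^n/n!\ge\alpha\Lambda^{-n}-\delta\tau^n/n!\qquad\text{for }\tau\ge0.
\]
By \eqref{track}, replacing $b$ by $z$ changes the left side by $O(\varepsilon)(1+\tau^n)$. Also $e_0=O(\varepsilon^2)$. So for small $\varepsilon$, at every time $t$ of a cruise, endpoints included,
\begin{equation}\label{safe}
p\tp\Tay_tz(\tau)\ge Ke_0^n-2\delta\frac{\tau^n}{n!},\qquad\|s_0(t-\zeta)\|\le(e_0+c\zeta)^n\qquad\text{for all }\tau,\zeta\ge0 .
\end{equation}
These inequalities are scale invariant, so they hold in the original units with $e_0=3\varepsilon^2\Lambda S$. They also hold at the initial time $t=0$, with $v_0=0$ and $e_0=0$.

Now fix $t_*$, and let $v$ and $e$ be admissible in \eqref{W} at $t_*$. Let $t\le t_*$ be the latest time that is zero or belongs to a cruise. Put $\tau=t_*-t$, and take $v_0$ and $e_0$ as in \eqref{safe} at time $t$. On $(-\infty,0]$ define $\sigma=p\tp(s_v-s_0)(t+\cdot)$. Then $|\sigma^{(n)}|\le2(1-\eta)$. With $E^n=e^n+e_0^n$, Minkowski's inequality gives
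\[
|\sigma(-\zeta)|\le\big(E+2c(\tau+\zeta)\big)^n.
\]
We have $2c\le\delta$ for small $\varepsilon$, so Lemma \ref{lem:rob} applies.

On $(t,t_*)$ the input is $u=a$. Hence $f=p\tp(y_v-y)$ satisfies $f^{(n)}\le-\eta$ there, and
\begin{align*}
f(t_*)&\le\Tay_0\sigma(\tau)-p\tp\Tay_tz(\tau)-\eta\tau^n/n!\\
&\le\Tay_0\sigma(\tau)-(\eta-2\delta)\tau^n/n!-Ke_0^n\ \le\ Ke^n .
\end{align*}
Thus $p\tp s(t_*)=p\tp s_v(t_*)-f(t_*)\ge-Ce^n$. Taking the infimum over $v$ and $e$ proves \eqref{strong}. Optimality follows from Theorem \ref{thm:low}.
\end{proof}

\subsection{The Nonlinear Attitude Model}
We return to \eqref{nl}, with the maximum norm and given signs $\kappa_i\in\{+1,-1\}$. Attainability now refers to the responses $x_v$ of \eqref{nl} itself. We say that a controller \emph{achieves} $(C_T,C_O)$ for the data $(c,D,\Delta_0,\Delta_e)$ if
\begin{equation}\label{nlspec}
\|x(t)\|\le\max\{\Delta_e,C_T\psi(t)\},\qquad\kappa_ix_i(t)\ge-\max\{\Delta_e,C_O\psi(t)\}\quad\text{for all }i,
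\end{equation}
whenever $\|d\|\le D$ and $\psi\le\Delta_0$ is a $c$-envelope attainable on $[0,t]$. The bound $D$ may far exceed the torque limit.

\begin{theorem}\label{thm:nl}
Consider \eqref{nl}, and in particular the spacecraft under Assumption \ref{ass}.
\begin{enumerate}
\item Let $C_O>\Gamma_n(\eta)$. There are $c>0$ and $C_T<\infty$, with $C_T=C_O$ if $n=2$, such that the following holds. For every $D$ there is $\Delta_0>0$ such that, for every $\Delta_e\in(0,\Delta_0]$, a causal controller using only $x$ and $u$ achieves $(C_T,C_O)$.
\item Let $0<C_O<\Gamma_n(\eta)$. There is $D$ such that, for any $C_T$, $c\ge0$ and $\Delta_0>0$, no controller achieves $(C_T,C_O)$ once $\Delta_e$ is sufficiently small.
\end{enumerate}
For the spacecraft, the optimal tube and overshoot factors for narrow tubes are therefore both $4/\eta-2$.
\end{theorem}
\begin{proof}
\textit{1)} By Lemma \ref{lem:gamma}, choose $\eta'<\eta$ with $\Gamma_n(\eta')<C_O$. On each axis, use the controller designed for the reserve $\eta'$ and the factor $C_O$. For $n=2$ this is the filter of Theorem \ref{thm:tube}. Otherwise it is the scalar controller of Theorem \ref{thm:over} with $p=\kappa_i$. This fixes $c$ and $C_T\ge1$.

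Choose $\delta_1\in(0,\delta_0]$ with $2L\delta_1\le\eta-\eta'$. While $\|X\|\le\delta_1$, we have $\|x^{(n)}\|\le2+D+\sup\|\varphi\|$. By Lemma \ref{lem:lk}, we can choose $\Delta_0$ so small that every trajectory satisfies
\begin{equation}\label{boot}
\|X\|\le\delta_1\text{ and }\|x\|\le C_T\Delta_0\text{ on }[0,t']\quad\Longrightarrow\quad\|X(t')\|\le\delta_1/2 .
\end{equation}
Let $v$ attain $\psi\le\Delta_0$ on $[0,t]$. By \eqref{boot} and continuity, $\|X_v\|\le\delta_1/2$ there.

Let $[0,t']\subset[0,t]$ be the largest initial interval on which the closed loop has $\|X\|\le\delta_1$. Write $R_u$ and $R_v$ for the remainders along the two trajectories, and put $\tilde d=d+\varphi+R_u$. On this interval,
\[
x^{(n)}=u+\tilde d,\qquad x_v^{(n)}=(v+R_v-R_u)+\tilde d,\qquad\|v+R_v-R_u\|\le1-\eta' .
\]
So $\psi$ is attainable for the chain \eqref{chain} with disturbance $\tilde d$ and reserve $\eta'$. Theorem \ref{thm:tube} or \ref{thm:over} gives \eqref{nlspec} on $[0,t']$. Then \eqref{boot} gives $\|X(t')\|\le\delta_1/2$, which forces $t'=t$.

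\textit{2)} Choose $C$ with $C_O<C<\Gamma_n(\eta)$. Apply Theorem \ref{thm:low} with tube radius $2$, with $p\tp s=\kappa_1s_1$, and with $M$ so large that $CM>1$. This gives $d$, $v$, $t_1$ and $t_2$. Put $\ell=\Delta_e^{1/n}$, and apply to \eqref{nl} the disturbance $d(t/\ell)-\varphi(t)$. It has a bound $D$ independent of $\ell$.

For every admissible input, $X=O(\ell)$ on $[0,\ell t_2]$, and hence $R=O(\ell)$. So $x(\ell t)/\Delta_e$ differs by $O(\ell)$ on $[0,t_2]$ from the response of \eqref{chain} to $d$ and the rescaled input. The comparison inputs $-d(\cdot/\ell)$ and $v(\cdot/\ell)$ therefore attain the constant envelopes $O(\ell)\Delta_e$ on $[0,\ell t_1]$ and $(M+O(\ell))\Delta_e$ on $[0,\ell t_2]$, respectively.

For small $\ell$, both envelopes are below $\Delta_0$. With the first, \eqref{nlspec} forces $\|x\|\le\Delta_e$ on $[0,\ell t_1]$. The corresponding response of \eqref{chain} then stays within radius $2$ on $[0,t_1]$. Theorem \ref{thm:low} gives $\kappa_1x_1(\ell t_2)\le-(CM-O(\ell))\Delta_e$, which violates \eqref{nlspec} for the second envelope.
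\end{proof}

\subsection{Discussion of Parameter Selection}
The reserve $\eta$ sets the strength of the benchmark. With the per-axis limit of $0.05\,\mathrm{N\,m}$ used in \cite{lei}, comparison inputs limited to $0.025$, $0.04$ and $0.045\,\mathrm{N\,m}$ give optimal factors of $6$, $18$ and $38$. The factor diverges as $\eta\to0$. For the double integrator, no finite factor is therefore possible against a clairvoyant input with the full torque.

Any excess of $C$ over the optimum pays for the recovery rate $c$ and the decision period $h$ through \eqref{par}. For example, $\eta=1/2$, $C=7$, $c=0.005$ and $\theta=0.05$ satisfy \eqref{par}. We have not optimized $h$, $c$, $\Delta_0$ or the constant $C_T$ of Theorem \ref{thm:over}. Both controllers use the whole past record, and their efficient implementation is not addressed here.

\section{Conclusions}
This paper gives an exact relation between the tube that a disturbance permits in hindsight and the performance that a causal controller can guarantee from zero initial error. For double integrators with per-axis saturation the tube factor is $4/\eta-2$, and a barrier filter around any nominal law approaches it. For integrator chains of every order the overshoot factor is $\Gamma_n(\eta)$. Both constants persist for narrow tubes in the nonlinear class \eqref{nl}, which includes the rigid spacecraft. The exact two-sided factor for $n\ge3$, or for other input norms, is not determined here.

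\end{document}
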